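# A Short Proof of the Spectral Bounds on Aggregate Fluctuations in Consensus Networks with Stable Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Somarakis and Motee bounded the steady-state cumulative scale of a consensus network, driven by independent $\alpha$-stable sources, in terms of its Laplacian eigenvalues and eigenvectors. We give a short proof of their theorem, with the same constants, for every connected undirected weighted graph and every $\alpha\in(0,2]$. Two of its three estimates follow together from one application of a weighted inequality. The third follows from the Frobenius norm of the impulse response, which also closes a gap in the original argument. The same computations yield one bound that is exact on uniformly weighted complete graphs and another that is exact for Gaussian noise.

**Index Terms.** Consensus, $\alpha$-stable noise, cumulative scale, Laplacian spectrum.

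## I. Introduction

Agents that average their states under persistent noise never settle on a common value, and the size of their disagreement measures the robustness of the network. For Gaussian inputs, this size is the steady-state variance. On an undirected graph it is proportional to the sum of the reciprocal non-zero Laplacian eigenvalues [2], [3].

### A. Beyond Gaussian Inputs

Stable inputs of index $\alpha<2$ have infinite variance. Somarakis and Motee [1] therefore work with the cumulative scale $\Sigma_\alpha$, the sum of the $\alpha$-th powers of the scale parameters of the outputs. This quantity also depends on the eigenvectors and rarely has a closed form. Their main result [1, Theorem 2] gives one spectral upper bound for $\alpha\le 1$ and the minimum of two such bounds for $\alpha\ge1$.

### B. Related Literature & Contributions

The only earlier proof known to us is the one in [1]. It establishes six entrywise estimates, separating diagonal from off-diagonal entries and $\alpha\le1$ from $\alpha\ge1$. For $\alpha\ge 1$, it applies Minkowski's inequality, returns to $\alpha$-th powers through two different scalar inequalities, and then applies Jensen's inequality. One of the scalar inequalities is false (Example 1), so that argument does not establish the second bound in the minimum.

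We retain two ingredients of [1]: the splitting of the impulse response around its average mode, and the estimate for a difference of exponentials. Both are rederived below. The remaining steps are replaced by two observations.

1. Convexity can be applied once, before integration, with weights matched to the time integrals. This treats all entries and both ranges of $\alpha$ together, and removes Minkowski's inequality and the subsequent conversion of powers.
2. The second bound in the minimum needs neither the splitting nor any information on eigenvalue gaps. Its last term alone dominates $\Sigma_\alpha$.

The proof is in Section V. Section VI and the Appendix are independent of it, and show that some neighboring statements in [1] fail.

## II. Preliminaries

Throughout, $n\ge2$, $\alpha\in(0,2]$,
$$p:=\max\{1,\alpha\},$$
and $0^0=1$. For a vector or matrix $X$, we write $\|X\|_\alpha^\alpha$ for the sum of the $\alpha$-th powers of the absolute values of its entries. In particular, $\|qq^T\|_\alpha^\alpha=\|q\|_\alpha^{2\alpha}$.

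For finitely many matrices $X_r$ and positive weights $w_r$ with $\sum_r w_r\le1$,
$$\Big\|\sum_r X_r\Big\|_\alpha^\alpha\le\sum_r w_r^{1-p}\,\|X_r\|_\alpha^\alpha. \tag{1}$$
This classical inequality is checked entry by entry. For $\alpha\le1$ it is the subadditivity of $|x|^\alpha$. For $\alpha>1$ it is the convexity of $|x|^\alpha$ at the points $x_r/w_r$, with any unused weight placed at $0$.

*Stable Integrals.* The scale $\sigma$ of an $\alpha$-stable variable $z$ is given by $|\mathbb E e^{i\theta z}|=e^{-\sigma^\alpha|\theta|^\alpha}$, so $\sigma^\alpha$ is additive over independent summands. Consider an $\alpha$-stable random measure on $[0,\infty)$ with control measure $dt/\alpha$. The integral of a continuous, exponentially decaying function $f$ against it is $\alpha$-stable, with $\sigma^\alpha=\frac1\alpha\int_0^\infty|f|^\alpha dt$ [4, Ch. 3].

*Algebraic Graph Theory.* We work under the following condition.

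**Assumption 1.** The matrix $L$ is the Laplacian of a simple, connected, undirected graph on $n$ nodes with positive edge weights.

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $L$. Fix any corresponding orthonormal eigenbasis $q_1=\mathbf 1/\sqrt n,\ q_2,\dots,q_n$. The indices $k,m$ always range over $2,\dots,n$. The centering matrix is
$$M_n=I_n-\tfrac1n\mathbf 1\mathbf 1^T=\sum_k q_kq_k^T.$$
With $e_k(t)=e^{-\lambda_kt}$, set
$$F=[f_{ij}]=\sum_k e_k\,q_kq_k^T,\qquad g=\sum_k e_k,\qquad G_\alpha=\int_0^\infty g^\alpha\,dt. \tag{2}$$
The eigenvalue gaps enter through
$$b_{km}=\left[\frac{\Gamma(\alpha+1)\,|\lambda_k-\lambda_m|^\alpha}{(\alpha\min\{\lambda_k,\lambda_m\})^{\alpha+1}}\right]^{1/p},\qquad
\Lambda^{(k)}_{\alpha,p}=\sum_m b_{km},\qquad \Lambda_{\alpha,p}=\sum_{k,m}b_{km}. \tag{3}$$
The last two quantities are those of [1, (5) and (6)].

## III. Problem Statement

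The state of the network and its deviation from the average obey
$$dx_t=-Lx_t\,dt+dz_t,\qquad y_t=M_nx_t, \tag{4}$$
with $x_0$ deterministic.

**Assumption 2.** The components of $dz_t$ are independent $\alpha$-stable random measures with control measure $dt/\alpha$ and arbitrary constant skewness parameters $\beta_i\in[-1,1]$.

This is the normalization used in the formulas of [1]. Using the control measure $dt$ instead multiplies the cumulative scale, and each bound on it, by $\alpha$. The problem is to bound the long-run scales of $y_t$ by the spectral quantities in (2) and (3).

## IV. Measures of Aggregate Deviations

Since $M_ne^{-Lt}=F(t)$, the output is
$$y_t=F(t)x_0+\int_0^tF(t-s)\,dz_s.$$
The integral has the same law as $\int_0^tF(s)\,dz_s$, and $F$ decays exponentially. Hence $y_t$ converges in law to $\overline y=\int_0^\infty F(s)\,dz_s$. Its $i$-th component has scale $\sigma_i$, where $\sigma_i^\alpha=\frac1\alpha\sum_j\int_0^\infty|f_{ij}|^\alpha dt$. The cumulative scale is therefore
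$$\Sigma_\alpha(\overline y):=\sum_{i=1}^n\sigma_i^\alpha=\frac1\alpha\int_0^\infty\|F(t)\|_\alpha^\alpha\,dt. \tag{5}$$
This agrees with [1, Definition 3]. From here on we use only the integral in (5).

## V. Spectral Based Bounds

Put
$$R_\alpha=\Lambda_{\alpha,p}^{\,p-1}\sum_k\|q_k\|_\alpha^{2\alpha}\Lambda^{(k)}_{\alpha,p},\qquad
c_1=\frac1{\alpha(n-1)^\alpha},\qquad c_2=\frac{1+(n-1)^{1-\alpha}}{\alpha n^{\alpha-1}}.$$
The matrix $M_n$ has $n$ entries equal to $(n-1)/n$ and $n(n-1)$ entries equal to $-1/n$. Thus $c_2=c_1\|M_n\|_\alpha^\alpha$.

**Theorem 1** (Theorem 2 of [1]). *Let network (4) satisfy Assumptions 1 and 2. If $\alpha\in(0,1]$, then*
$$\Sigma_\alpha(\overline y)\le c_1R_\alpha+c_2G_\alpha. \tag{6}$$
*If $\alpha\in[1,2]$, then*
$$\Sigma_\alpha(\overline y)\le\min\{d_1R_\alpha+d_2G_\alpha,\ \ d_3R_\alpha+d_4G_\alpha\}, \tag{7}$$
*where $d_1=2^{\alpha-1}c_1$, $d_2=2^{\alpha-1}c_2$, $d_3=c_1$ and*
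$$d_4=\frac{\big(1+(n-1)^{1-\alpha}\big)\big(1+\alpha\Lambda_{\alpha,\alpha}^{\alpha-1}\big)}{n^{\alpha-1}(n-1)^{-\alpha}}.$$

*Proof.* The mean value theorem gives $|e_k-e_m|\le|\lambda_k-\lambda_m|\,t\,e^{-t\min\{\lambda_k,\lambda_m\}}$, so
$$\int_0^\infty|e_k-e_m|^\alpha dt\le b_{km}^{\,p}. \tag{8}$$
Since $\sum_m(e_k-e_m)=(n-1)e_k-g$, we have
$$(n-1)F=gM_n+\sum_{k,m:\ \lambda_k\ne\lambda_m}(e_k-e_m)\,q_kq_k^T. \tag{9}$$
Apply (1) to (9), giving weight $1/2$ to $gM_n$ and weight $b_{km}/(2\Lambda_{\alpha,p})$ to each term $(k,m)$ of the possibly empty sum. Integrating and using (8),
$$
\begin{aligned}
(n-1)^\alpha\int_0^\infty\|F\|_\alpha^\alpha\,dt
&\le 2^{p-1}\|M_n\|_\alpha^\alpha\,G_\alpha+\sum_{k,m:\ \lambda_k\ne\lambda_m}\Big(\frac{2\Lambda_{\alpha,p}}{b_{km}}\Big)^{p-1}b_{km}^{\,p}\,\|q_k\|_\alpha^{2\alpha}\\
&=2^{p-1}\big(\|M_n\|_\alpha^\alpha\,G_\alpha+R_\alpha\big).
\end{aligned} \tag{10}
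$$
Multiplication by $c_1$ gives $\Sigma_\alpha(\overline y)\le2^{p-1}(c_1R_\alpha+c_2G_\alpha)$. This is both (6) and the first bound in (7).

For the second bound, orthonormality gives $\|F\|_2^2=\sum_ke_k^2\le g^2$. The power mean inequality over the $n^2$ entries of $F$ then yields
$$\|F\|_\alpha^\alpha\le n^{2-\alpha}\|F\|_2^\alpha\le n^{2-\alpha}g^\alpha. \tag{11}$$
For $\alpha\ge1$, it follows that
$$\Sigma_\alpha(\overline y)\le n^{2-\alpha}G_\alpha\le n^{1-\alpha}\big((n-1)^\alpha+n-1\big)G_\alpha\le d_4G_\alpha.$$
Since $d_3R_\alpha\ge0$, the proof is complete. $\blacksquare$

For $\alpha>1$, neither bound in (7) is attained when $\lambda_2=\lambda_n$. A different division of the weights removes this loss.

**Corollary 1.** *Under Assumptions 1 and 2, for every $\alpha\in(0,2]$,*
$$\Sigma_\alpha(\overline y)^{1/p}\le(c_1R_\alpha)^{1/p}+(c_2G_\alpha)^{1/p},$$
*with equality if $\lambda_2=\lambda_n$.*

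*Proof.* If $\lambda_2=\lambda_n$, then $R_\alpha=0$, and (9) gives $\Sigma_\alpha(\overline y)=c_2G_\alpha$. Otherwise, denote the two positive summands on the right by $u$ and $v$. For $\theta\in(0,1)$, repeat (10) with the weights $1-\theta$ and $\theta b_{km}/\Lambda_{\alpha,p}$ to get
$$\Sigma_\alpha(\overline y)\le\theta^{1-p}u^p+(1-\theta)^{1-p}v^p.$$
At $\theta=u/(u+v)$, the right side equals $(u+v)^p$. $\blacksquare$

### A. Estimates near $\alpha=2$

Stopping at the first inequality in (11) gives an estimate that involves only the eigenvalues.

**Corollary 2.** *Under Assumptions 1 and 2, for every $\alpha\in(0,2]$,*
$$\Sigma_\alpha(\overline y)\le\frac{n^{2-\alpha}}{2\alpha}\,G_{\alpha/2},$$
*with equality if $\alpha=2$.*

*Proof.* Substitute $\|F(t)\|_2^2=g(2t)$ into the first inequality of (11) and integrate. That inequality is an identity at $\alpha=2$. $\blacksquare$

## VI. Examples

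**Example 1** (The gap in the original argument). The derivation of the second bound of (7) in [1] uses the inequality
$$|u+v|^\alpha\le|u|^\alpha+|v|^\alpha+\alpha|v|^{\alpha-1}|u|^\alpha$$
from [1, Lemma 1]. For $u=v>0$ it reads $2^\alpha\le2+\alpha u^{\alpha-1}$, which fails when $\alpha>1$ and $u$ is small.

Summing the entrywise estimates derived from it in [1, Claim 2] would give
$$\Sigma_\alpha(\overline y)\le c_1R_\alpha+\big(1+\alpha\Lambda_{\alpha,\alpha}^{\alpha-1}\big)c_2G_\alpha. \tag{12}$$
Here the coefficient of $G_\alpha$ is smaller than the stated $d_4$ by the factor $\alpha(n-1)^\alpha$. The Appendix shows that (12) is false in general, so Theorem 1 cannot be strengthened to this form.

**Example 2** (Two agents). The supplementary estimate [1, Theorem 3] asserts, for $\alpha\in(1,2]$, that
$$\alpha\Sigma_\alpha(\overline y)\le\sum_k\frac1{2\lambda_k}+\int_\alpha^2\!\int_0^\infty n^{2-w}g^w\,|\ln g|\,dt\,dw.$$
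Take $n=2$ and $\lambda_2=1$. Then $g=e^{-t}$ and $f_{ij}=\pm e^{-t}/2$. The right side equals $\frac12+\int_\alpha^22^{2-w}w^{-2}\,dw$, while the left side equals
$$\frac{2^{2-\alpha}}\alpha=\frac12+\int_\alpha^22^{2-w}\Big(\frac1{w^2}+\frac{\ln2}{w}\Big)dw.$$
The estimate therefore fails on this network for every $\alpha\in(1,2)$. Corollary 2 is a valid substitute that is also exact at $\alpha=2$.

## VII. Discussion

The bounds of Somarakis and Motee come from two separate comparisons. The first compares the impulse response with a multiple of the centering matrix. The quantities $\Lambda^{(k)}_{\alpha,p}$ in the statement are, up to normalization, the row sums of the weights used in that comparison, which is why one application of (1) produces the stated constants. The second compares the entrywise $\alpha$-norm with the Frobenius norm and does not involve the eigenvectors. In the form of Corollaries 1 and 2, the first comparison is exact on uniformly weighted complete graphs and the second is exact for Gaussian noise.

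## Appendix

The construction below is not needed for Theorem 1. It was suggested by the fact that the best constant in the von Bahr–Esseen inequality tends to $2$ as the exponent decreases to $1$ [5], although we use no result from that work.

**Proposition 1.** *For every $\alpha>1$ sufficiently close to $1$, there are a graph satisfying Assumption 1 and an orthonormal Laplacian eigenbasis for which (12) fails.*

*Proof.* Replacing $L$ by $sL$ divides $\Sigma_\alpha$, $R_\alpha$ and $G_\alpha$ by $s$, and divides $\Lambda_{\alpha,\alpha}$ by $s^{1/\alpha}$. By taking $s$ large, it suffices to find a network with $\Sigma_\alpha-c_2G_\alpha>c_1R_\alpha$.

*The network.* Fix $\alpha\in(1,2)$. Let $r\ge4$ tend to infinity through powers of two, and put $n=r+r^2$ and $\eta=2/r$. Choose a set $S$ of $r$ nodes. Let $q$ have entries $r/\sqrt{rn}$ on $S$ and $-1/\sqrt{rn}$ elsewhere, so that $q$ is a unit vector orthogonal to $\mathbf 1$.

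The matrix $L=M_n-\eta qq^T$ has zero row sums and off-diagonal entries at most $-(1-\eta)/n<0$, so it satisfies Assumption 1. We have $\lambda_2=1-\eta$, $q_2=q$ and $\lambda_3=\dots=\lambda_n=1$.

Complete the eigenbasis with the mean-zero Haar vectors on $S$ and on its complement. For each $\ell\ge1$, at most $n2^{-\ell}$ of these have support of size $2^\ell$, and their non-zero entries are $\pm2^{-\ell/2}$. Hence
$$\sum_{k\ge3}\|q_k\|_\alpha^{2\alpha}\le n\sum_{\ell\ge1}2^{-\ell(\alpha-1)}=O(n),$$
whereas
$$\|q\|_\alpha^{2\alpha}=\frac{(r^{1+\alpha}+r^2)^2}{(rn)^\alpha}\sim\frac{r^{2+\alpha}}{n^\alpha}\longrightarrow\infty.$$

*Upper estimate of $c_1R_\alpha$.* The number $b_{km}$ vanishes unless exactly one index is $2$. In that case it has a common value $b$, with $b^\alpha\sim\Gamma(\alpha+1)(2/r)^\alpha\alpha^{-\alpha-1}$. Thus $\Lambda_{\alpha,\alpha}=2(n-2)b$ and
$$\alpha c_1R_\alpha\le2^{\alpha-1}b^\alpha\big(\|q\|_\alpha^{2\alpha}+O(1)\big).$$
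It follows that
$$\limsup_{r\to\infty}\frac{n^\alpha}{r^2}\,\alpha c_1R_\alpha\le J(\alpha):=\frac{2^{2\alpha-1}\Gamma(\alpha+1)}{\alpha^{\alpha+1}}.$$

*Lower estimate of $\Sigma_\alpha-c_2G_\alpha$.* Let $H=[h_{ij}]=gM_n/(n-1)$, and define
$$D(x,h)=|x|^\alpha-|h|^\alpha-\alpha\,\mathrm{sgn}(h)|h|^{\alpha-1}(x-h).$$
By convexity, $D\ge0$. The matrices $F$ and $H$ both have trace $g$ and entry sum $0$. Moreover, $H$ is constant on its diagonal and constant off it. The linear terms therefore cancel upon summation, and
$$\alpha(\Sigma_\alpha-c_2G_\alpha)=\int_0^\infty\sum_{i,j}D(f_{ij},h_{ij})\,dt.$$
Keep only the $r(r-1)$ identical terms with $i,j\in S$ and $i\ne j$. For these,
$$nf_{ij}=e^{-t}\big(r(e^{\eta t}-1)-1\big)\to e^{-t}(2t-1),\qquad nh_{ij}\to-e^{-t}.$$
Since $D$ is homogeneous of degree $\alpha$, Fatou's lemma gives
$$\liminf_{r\to\infty}\frac{n^\alpha}{r^2}\,\alpha(\Sigma_\alpha-c_2G_\alpha)\ge I(\alpha):=\int_0^\infty e^{-\alpha t}\big(|2t-1|^\alpha-1+2\alpha t\big)\,dt.$$

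Both $I$ and $J$ are continuous on $[1,2]$, and $I(1)=4e^{-1/2}>2=J(1)$. Thus $I(\alpha)>J(\alpha)$ for every $\alpha>1$ close enough to $1$. For each such $\alpha$, any sufficiently large $r$ gives the required network. $\blacksquare$
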